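# A Short Regret Analysis of Congestion-Aware Matching and Learning

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A platform sends each arriving job to one of several servers and sees the reward of the match only when the job is completed. Sun, Chai and Zhao (2023) give regret and stability guarantees for a barrier-function-based algorithm and a queue-based algorithm in this setting. Their analysis uses an auxiliary convex program and an extreme-value argument built on skip-free random walks. We ask how much of this is needed. **Methodology/results:** Neither is needed. One inequality, proved by comparing prices and counting jobs, bounds the regret of both algorithms. The main theorem, on the barrier-function-based algorithm, then follows from a second-moment estimate, with no stability analysis. The resulting bound holds for every barrier parameter $V>0$ and improves the guaranteed order from $\sqrt{T(\log T)^3}$ to $\sqrt{T\log T}$. We also give short proofs of the other two theorems of that paper, with equal or smaller constants. **Managerial implications:** Under the barrier rule, the payoff lost to queueing has a bound that does not grow with $V$. Once $V\ge\sqrt T$, the parameter can be chosen with waiting times in mind, without changing the order of the regret guarantee.

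*Key words:* service platforms; online learning; delayed feedback; shadow prices; queueing

## 1. Introduction

An online clinic that names a physician as soon as a patient arrives learns whether the choice was good only after the consultation. In the meantime it keeps assigning patients on the basis of older information. A queue therefore costs such a platform twice: it postpones feedback, and jobs still waiting at the end of the horizon earn nothing.

Sun et al. (2023), henceforth SCZ, model this situation with $I$ job types, $J$ servers and unknown mean rewards. They study two algorithms driven by upper confidence bounds (UCBs). The first keeps servers below capacity with a logarithmic barrier of weight $1/V$. The second charges each server $\epsilon$ times its queue length. Their main result for the first algorithm, Theorem 2, is a four-term regret bound, which rests on the queue-length estimates of their Theorem 1. Their Theorem 3 gives the corresponding guarantees for the second algorithm.

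We give a simpler proof of the main result, based on three observations.

- **Both algorithms route by prices.** A job goes to a server that maximizes its UCB index minus a price. Any such rule can be compared with the benchmark directly, slot by slot. No auxiliary program or lower bound on dual variables is required.

- **One count covers both costs of queueing.** Suppose at most $m$ jobs of a given type ever wait at a given server. When job number $m+1+n$ of that type is sent there, at least $n$ have been completed. Writing off the first $m+1$ jobs thus pays for the missing feedback and for the final backlog together.

- **A crude bound on the longest queue is enough.** A server with Poisson input and load at most one has expected maximum backlog at most $2\sqrt T$. As a function of $T$, this is already smaller than the cost of learning.

Our contributions are the following.

- We prove the main theorem of SCZ in a stronger form (Theorem 2 and Corollary 1). The conditions on $V$ are removed, and so are the two terms that grow with $V$. The only results quoted, beyond elementary probability, are Hoeffding's inequality and the maximal inequality for nonnegative supermartingales.

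- We also recover their other two theorems. The regret bound for the queue-based algorithm comes from the same inequality as the main theorem, and all the stability bounds come from one short induction. For $k=1,2,3$, our Theorem $k$ implies their Theorem $k$. No result of SCZ is assumed.

**Organization.** Section 2 identifies the sources of the ideas we use. Sections 3 and 4 describe the model and the algorithms. Section 5 states the guarantees, Section 6 compares the two analyses, and Section 7 concludes. Complete proofs are in the E-Companion.

## 2. Literature Review

The closest work is SCZ, and we know of no other proof of its theorems. The model, both algorithms, and the use of running maxima of queues to measure the slowdown of learning in this model are theirs. Our stability proofs also reuse, and reprove, two of their observations: the barrier keeps every load below $1-1/V$, and the queue-based rule keeps queue lengths close together. Their first algorithm and its coupling with a dominating queue build on Hsu et al. (2022), where tasks wait before assignment and feedback is immediate.

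A second line of work studies bandits with delayed feedback. The index used here is a truncation of that of Auer et al. (2002). Joulani et al. (2013) show that in stochastic bandits, delay adds to the regret a term proportional to the largest number of outstanding observations. Our counting step uses their idea. We apply it to the total optimistic value of the assigned jobs, so that it also accounts for rewards that are never collected.

A third line combines prices with learning. The quadratic drift argument for queue-length prices is standard (Neely 2010). Liu et al. (2020) pair it with UCB estimates for dispatching with virtual queues. Their model has immediate rewards, and they remark that their results also hold when rewards arrive at completion. Chadaga and Modiano (2025) use a similar combination in multi-hop networks. Van Kempen et al. (2024) obtain polylogarithmic regret for a different algorithm in skill-based queues. That a logarithmic barrier induces prices with duality gap $J/V$ is classical (Boyd and Vandenberghe 2004, §11.2). SCZ use this fact for the true rewards, whereas we use it for the indices in each slot.

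Finally, our stability proofs use the exponential tail bound of Kingman (1964, 1970), whose inductive proof we include.

## 3. Model

**Notations.** We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. For a process $Z$, let $Z^{\max}(T)=\max_{0\le t\le T}Z(t)$. Logarithms are natural.

There are job types $i=1,\dots,I$, servers $j=1,\dots,J$, and slots $t=1,2,\dots$. In slot $t$, $A_i(t)$ jobs of type $i$ arrive. These counts are independent across types and slots, and identically distributed over slots with mean $\lambda_i>0$. Put $A(t)=\sum_iA_i(t)$ and $\lambda=\sum_i\lambda_i$, and assume $\lambda<J$.

Let $\mathcal F_t$ be the history through slot $t$. Using $\mathcal F_{t-1}$, the platform selects probabilities $p_{ij}(t)$. It then sends each type $i$ arrival, independently, to server $j$ with probability $p_{ij}(t)$. Let $\Gamma_{ij}(t)$ be the number so sent, and let $\Gamma_j(t)=\sum_i\Gamma_{ij}(t)$. Then $\mathbb E[\Gamma_{ij}(t)\mid\mathcal F_{t-1}]=\lambda_ip_{ij}(t)$, and the *load* of server $j$ is $\rho_j(t)=\sum_i\lambda_ip_{ij}(t)$.

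After the assignments, each nonempty server completes its oldest job. The queue lengths satisfy
$$Q_j(t)=[Q_j(t-1)+\Gamma_j(t)-1]^+,\qquad Q_j(0)=0. \tag{1}$$
Let $Q_{ij}(t)$ count the type $i$ jobs in queue $j$, and put $Q_\Sigma=\sum_jQ_j$. Let $h_{ij}(t)$ count the type $i$ jobs completed by server $j$ through slot $t$. By construction,
$$\sum_{s=1}^t\Gamma_{ij}(s)=h_{ij}(t)+Q_{ij}(t),\qquad h_{ij}(t)\le h_{ij}(t-1)+1,\qquad \sum_ih_{ij}(t)\le t. \tag{2}$$

Successive type $i$ completions at server $j$ yield i.i.d. Bernoulli rewards with unknown mean $r_{ij}\in[r_*,1]$, where $r_*>0$ is known. The reward sequences are independent of each other, of the arrivals, and of the routing randomization.

**Oracle linear program.** The benchmark payoff rate is
$$R^*=\max\Big\{\sum_{i,j}\lambda_ip_{ij}r_{ij}:\ p_{ij}\ge0,\ \ \sum_jp_{ij}=1\ \ \forall i,\ \ \sum_i\lambda_ip_{ij}\le1\ \ \forall j\Big\}. \tag{3}$$
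Let $p^*$ be a maximizer. The regret of a policy is
$$Reg(T)=R^*T-\sum_{i,j}r_{ij}\,\mathbb E[h_{ij}(T)],$$
so only completed jobs earn rewards. As in SCZ, each algorithm has its own assumption on arrivals.

**Assumption 1.** *Each $A_i(t)$ is Poisson.*

**Assumption 2.** *There is a constant $M$ such that $A(t)\le M$ almost surely.*

## 4. The Algorithms

Let $\bar r_{ij}(t)$ be the average of the first $h_{ij}(t)$ rewards of the pair $(i,j)$. Both algorithms use the index $r_{ij}(t)=1$ when $h_{ij}(t-1)=0$, and otherwise
$$r_{ij}(t)=\max\left\{\min\left\{\bar r_{ij}(t-1)+\sqrt{\frac{2\log(t-1)}{h_{ij}(t-1)}},\,1\right\},\,r_*\right\}. \tag{4}$$
Ties below may be broken by any rule based on $\mathcal F_{t-1}$.

### 4.1. Barrier-Function-Based Algorithm

**Algorithm 1** has a parameter $V>0$. In slot $t$ it takes $p(t)$ to maximize
$$\sum_{i,j}\lambda_ip_{ij}r_{ij}(t)+\frac1V\sum_j\log\Big(1-\sum_i\lambda_ip_{ij}\Big) \tag{5}$$
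over nonnegative matrices whose rows sum to one. The objective is $-\infty$ if some load is at least one, and it is finite at $p_{ij}=1/J$. Hence a maximizer exists, and $\rho_j(t)<1$ for all $j$. We denote the regret by $Reg^{BB}$.

### 4.2. Queue-Based Algorithm

**Algorithm 2** has a parameter $\epsilon>0$. In slot $t$ it sends all type $i$ arrivals to one server that maximizes $r_{ij}(t)-\epsilon Q_j(t-1)$. We denote the regret by $Reg^{QB}$.

## 5. Performance Analysis

We say that a policy *routes by the prices* $\alpha_j(t)\ge0$ if
$$p_{ij}(t)>0\quad\Longrightarrow\quad r_{ij}(t)-\alpha_j(t)\ge r_{ik}(t)-\alpha_k(t)\ \text{ for all }k. \tag{6}$$

**Lemma 1.** *Algorithm 1 routes by the prices $\alpha_j(t)=1/[V(1-\rho_j(t))]$. Algorithm 2 routes by the prices $\alpha_j(t)=\epsilon Q_j(t-1)$.*

Both regret bounds come from the next inequality. Define
$$L(T)=4J\sqrt{2IT\log T}+IJ+3J\lambda .$$

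**Proposition 1.** *If a policy routes by the prices $\alpha_j(t)$, then for every $T\ge1$,*
$$Reg(T)\le\mathbb E\Big[\sum_{t=1}^T\sum_j\alpha_j(t)\big(1-\rho_j(t)\big)\Big]+L(T)+\sum_{i,j}\mathbb E[Q_{ij}^{\max}(T)]. \tag{7}$$

The first term values unused capacity at the current prices. The second is the cost of learning. The third covers both delayed feedback and unfinished jobs.

For comparison with SCZ, we write their learning term as
$$S(T)=4J\sqrt{2\log T}\,\big(I+\sqrt{IT}\big)+\tfrac{14}{3}J\lambda .$$
For $T\ge2$ we have $2\log T>1$, and hence $L(T)\le S(T)$. For $T=1$, every policy satisfies $Reg(1)\le\lambda\le S(1)$.

### 5.1. Analysis of Algorithm 1

We begin with stability.

**Theorem 1.** *Under Assumption 1, Algorithm 1 with $V\ge J/(r_*(J-\lambda))$ satisfies, for every $j$:*

*(i) $\mathbb E[Q_j(t)]\le V$ for all $t\ge1$;*

*(ii) $\mathbb E[Q_j^{\max}(T)]\le V\log T+V$ for all $T\ge1$.*

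SCZ state these bounds with an additional $1$ on each right-hand side. The proof of the main result, which comes next, does not use them.

**Theorem 2.** *Under Assumption 1, for every $V>0$ and $T\ge1$,*
$$Reg^{BB}(T)\le\frac{JT}{V}+L(T)+2IJ\sqrt T. \tag{8}$$

Theorem 2 of SCZ asserts that, for sufficiently large $V$ and some constant $K$ depending on the model primitives,
$$Reg^{BB}(T)\le\frac{JT}{V}+K\,S(T)+2JK\sqrt{2\log T}\,(V\log T+V+1)+J(V+1). \tag{9}$$
For $T\ge2$ we have $2IJ\sqrt T=\tfrac12\sqrt I\cdot4J\sqrt{IT}\le\tfrac12\sqrt I\,S(T)$. Together with the comparisons following the definition of $S(T)$, this gives the following.

**Corollary 1.** *Under Assumption 1, inequality (9) holds with $K=1+\sqrt I/2$ for all $V>0$ and $T\ge1$. It remains true when its last two terms are deleted.*

Every $V\ge\sqrt T$ in (8) gives regret $O(\sqrt{T\log T})$. SCZ obtain $O(\sqrt{T(\log T)^3})$ from (9) with $V=\sqrt T$.

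### 5.2. Analysis of Algorithm 2

Let $B_1=M^2-2\lambda+J$ and $q=1-\mathbb P(A(1)>0)/J$. These are the constants used by SCZ.

**Theorem 3.** *Under Assumption 2, Algorithm 2 satisfies, for all $\epsilon>0$ and $t,T\ge1$:*

*(i)* $\displaystyle\ \mathbb E[Q_\Sigma(t)]\le J\Big(\frac1\epsilon+M\Big)+\frac{M^2-2\lambda J+J^2}{2(J-\lambda)}$;

*(ii)* $\displaystyle\ \mathbb E[Q_\Sigma^{\max}(T)]\le J\Big(\frac1\epsilon+M\Big)+(M-1)\frac{Jq}{J-\lambda}(\log T+1)$;

*(iii)* $\displaystyle\ Reg^{QB}(T)\le\frac{\epsilon B_1T}{2}+L(T)+IJ\,\mathbb E[Q_\Sigma^{\max}(T)]$.

Part (i) is the bound of SCZ. In their part (ii), the last term is $J$ times ours, plus $J(M-1)$. Their part (iii) has right-hand side
$$\frac{\epsilon B_1T}{2}+S(T)+2IJ\sqrt{2\log T}\;\mathbb E[Q_\Sigma^{\max}(T)]+\mathbb E[Q_\Sigma(T)].$$
This dominates ours term by term when $T\ge2$, and it is at least $S(1)\ge Reg(1)$ when $T=1$. With $\epsilon=1/\sqrt T$ the regret is $O(\sqrt{T\log T})$, so the two algorithms have guarantees of the same order.

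## 6. Discussion

### 6.1. Comparison with the Earlier Proof

The table shows how each task in the proof of the main theorem is carried out. Both proofs also use Hoeffding's inequality.

| Task | SCZ | This paper |
|---|---|---|
| Compare with the oracle | Positivity of the oracle's dual variables, an auxiliary barrier program, its duality gap, and a bound on its multipliers | The first-order condition (6), averaged over servers |
| Account for delay and final backlog | Summation by parts for the delay; a coupling and a Geo/G/1 formula for the backlog | One count of jobs |
| Bound the longest queue | A load bound, a coupling, busy cycles, skip-free random walks, and a chain of stochastic orderings | $Q_j(t)^2+T-t$ is a supermartingale |

### 6.2. Model Ingredients

The proofs of Proposition 1 and Theorem 2 do not use the order of service or the positivity of $r_*$. They apply unchanged to i.i.d. rewards with any distribution on $[0,1]$.

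The Poisson assumption enters Theorem 2 only through the bound $\mathbb E[(\Gamma_j(t)-1)^2\mid\mathcal F_{t-1}]\le1$. For any arrivals with finite variance, this conditional moment is at most $\sigma^2=1+\mathbb E[A(1)^2]$. Using the supermartingale $Q_j(t)^2+\sigma^2(T-t)$, the same proof gives (8) with last term $2\sigma IJ\sqrt T$. This covers the geometric and binomial arrivals that SCZ test numerically in their §7.3.

### 6.3. The Constant $K$

The statement of (9) in SCZ leaves $K$ unspecified. Their proof takes a value $K\ge1$ defined through dual variables, whereas ours depends only on $I$. We do not claim that ours is always the smaller number.

Two steps of their argument bear on this constant. The passage from their (EC.13) to (EC.14) multiplies coefficientwise bounds by differences of probabilities that can have either sign. Our proof has no such step. Their (EC.22) applies the bound for $Q_j^{\max}$ to $\sum_iQ_{ij}^{\max}$. Different types can peak at different times, so the direct estimate carries a factor $I$, which can be absorbed into $K$.

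Before that substitution, their regret bound contains the terms $K\,S(T)$ and $2K\sqrt{2\log T}\sum_{i,j}\mathbb E[Q_{ij}^{\max}(T)]$. For $T\ge2$, Proposition 1 improves on both, even with $K=1$. Moreover, Proposition 1 and Theorem 1(ii) give (9) itself with $K=1$ whenever $V$ is as in Theorem 1 and $I\le2\sqrt{2\log T}$.

## 7. Concluding Remarks

The regret of both congestion-aware algorithms is controlled by one inequality. For the barrier-function-based algorithm, the only facts needed beyond it are that no server is loaded above capacity and that arrivals have bounded variance. Stability matters for waiting times, but it is not needed for the regret guarantee.

Two questions remain. One is whether the dependence on $I$ in the term $2IJ\sqrt T$ can be reduced. The other is how the analysis changes when service times are random and their rates must also be learned.

---

# E-Companion

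We use two standard inequalities.

- **Hoeffding (1963).** If $\bar Y$ is the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$, then $\mathbb P(|\bar Y-\mu|>x)\le2e^{-2nx^2}$ for $x\ge0$.
- **Maximal inequality (Ville 1939).** If $Y(0),\dots,Y(T)$ is a nonnegative supermartingale, then $\mathbb P(Y^{\max}(T)\ge y)\le\mathbb E[Y(0)]/y$ for $y>0$.

## EC.1. Proofs Related to Algorithm 1

The first three proofs below make up the entire proof of the main theorem.

**Proof of Lemma 1.** For Algorithm 2, (6) is the definition of the rule. For Algorithm 1, the partial derivative of (5) in $p_{ij}$ at $p(t)$ is $\lambda_i(r_{ij}(t)-\alpha_j(t))$. If (6) failed, moving a small amount of mass from $p_{ij}(t)$ to $p_{ik}(t)$ would increase (5). □

**Proof of Proposition 1.** Put $b=2\sqrt{2\log T}$ and
$$v_{ij}(t)=\min\Big\{1,\ r_{ij}+\frac{b}{\sqrt{h_{ij}(t-1)}}\Big\},$$
with $v_{ij}(t)=1$ when $h_{ij}(t-1)=0$. Let $E_{ij}(t)$ be the event that $r_{ij}(t)\notin[r_{ij},v_{ij}(t)]$.

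*Step 1: Confidence bounds.* Let $t\le T$. The event $E_{ij}(t)$ cannot occur if $h_{ij}(t-1)=0$. By (4) and $r_*\le r_{ij}\le1$, it also cannot occur if $h_{ij}(t-1)=n\ge1$ and the average of the first $n$ rewards is within $\sqrt{2\log(t-1)/n}$ of $r_{ij}$. Hoeffding's inequality and a union bound over $n\le t-1$ give
$$\sum_{t=1}^T\mathbb P(E_{ij}(t))\le\sum_{t\ge2}(t-1)\cdot\frac{2}{(t-1)^{4}}\le3. \tag{EC.1}$$

*Step 2: Prices.* By (6), for each $i$,
$$\sum_jp^*_{ij}\big(r_{ij}(t)-\alpha_j(t)\big)\le\sum_jp_{ij}(t)\big(r_{ij}(t)-\alpha_j(t)\big).$$
Multiply by $\lambda_i$ and sum over $i$. Since $\alpha_j(t)\ge0$ and $\sum_i\lambda_ip^*_{ij}\le1$,
$$\sum_{i,j}\lambda_ip^*_{ij}r_{ij}(t)\le\sum_{i,j}\lambda_ip_{ij}(t)r_{ij}(t)+\sum_j\alpha_j(t)\big(1-\rho_j(t)\big).$$
On the left use $r_{ij}(t)\ge r_{ij}-\mathbf 1\{r_{ij}(t)<r_{ij}\}$. On the right use $r_{ij}(t)\le v_{ij}(t)+\mathbf 1\{r_{ij}(t)>v_{ij}(t)\}$. The two indicators sum to $\mathbf 1_{E_{ij}(t)}$, so
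$$R^*\le\sum_{i,j}\lambda_ip_{ij}(t)v_{ij}(t)+\sum_j\alpha_j(t)\big(1-\rho_j(t)\big)+\sum_{i,j}\lambda_i\mathbf 1_{E_{ij}(t)}.$$
Sum over $t$ and take expectations. Because $v_{ij}(t)$ is $\mathcal F_{t-1}$-measurable, we may replace $\lambda_ip_{ij}(t)$ by $\Gamma_{ij}(t)$ in the first sum. With (EC.1), this gives
$$R^*T\le\sum_{i,j}\mathbb E\Big[\sum_{t=1}^T\Gamma_{ij}(t)v_{ij}(t)\Big]+\mathbb E\Big[\sum_{t=1}^T\sum_j\alpha_j(t)\big(1-\rho_j(t)\big)\Big]+3J\lambda. \tag{EC.2}$$

*Step 3: Counting.* Fix a sample path and a pair $(i,j)$, and put $D=Q_{ij}^{\max}(T)+1$. Number the type $i$ jobs sent to server $j$ in order of assignment. A job sent in slot $t$ contributes $v_{ij}(t)$ to $\sum_t\Gamma_{ij}(t)v_{ij}(t)$. Each of the first $D$ jobs contributes at most $1$.

If job $D+n$, with $n\ge1$, is sent in slot $t\le T$, then (2) gives
$$D+n\le h_{ij}(t)+Q_{ij}(t)\le h_{ij}(t-1)+D.$$
Thus $n\le h_{ij}(t-1)\le h_{ij}(T)$, and this job contributes at most $r_{ij}+b/\sqrt n$. Therefore
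$$\sum_{t=1}^T\Gamma_{ij}(t)v_{ij}(t)\le D+\sum_{n=1}^{h_{ij}(T)}\Big(r_{ij}+\frac b{\sqrt n}\Big)\le Q_{ij}^{\max}(T)+1+r_{ij}h_{ij}(T)+2b\sqrt{h_{ij}(T)}. \tag{EC.3}$$
By the Cauchy–Schwarz inequality and (2), $\sum_{i,j}\sqrt{h_{ij}(T)}\le J\sqrt{IT}$. Substituting (EC.3) into (EC.2) and subtracting $\sum_{i,j}r_{ij}\mathbb E[h_{ij}(T)]$ gives (7). □

**Proof of Theorem 2.** By Lemma 1, the first term of (7) equals $JT/V$. To bound the last term, square (1) and take conditional expectations:
$$\mathbb E[Q_j(t)^2\mid\mathcal F_{t-1}]\le Q_j(t-1)^2-2Q_j(t-1)\big(1-\rho_j(t)\big)+\mathbb E[(\Gamma_j(t)-1)^2\mid\mathcal F_{t-1}]. \tag{EC.4}$$
Given $\mathcal F_{t-1}$, thinning and superposition show that $\Gamma_j(t)$ is Poisson with mean $\rho=\rho_j(t)<1$. The last term of (EC.4) is then $\rho+(1-\rho)^2\le1$.

Hence $Q_j(t)^2+T-t$, for $0\le t\le T$, is a nonnegative supermartingale with initial value $T$. The maximal inequality gives $\mathbb P(Q_j^{\max}(T)\ge x)\le T/x^2$, so
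$$\mathbb E[Q_{ij}^{\max}(T)]\le\mathbb E[Q_j^{\max}(T)]\le\int_0^\infty\min\{1,T/x^2\}\,dx=2\sqrt T.$$
Inserting this into (7) proves (8). □

The stability bounds for both algorithms use the following form of Kingman's bound.

**Lemma EC.1.** *Let $X(1),X(2),\dots$ be i.i.d. with $\mathbb E[e^{X(1)/\gamma}]\le1$ for some $\gamma>0$. Suppose $Z(0)=0$ and $0\le Z(t)\le[Z(t-1)+X(t)]^+$ for all $t\ge1$. Then $\mathbb E[Z(t)]\le\gamma$ and $\mathbb E[Z^{\max}(T)]\le\gamma(\log T+1)$ for all $t,T\ge1$.*

**Proof.** Define $W(0)=0$ and $W(t)=[W(t-1)+X(t)]^+$, so that $Z\le W$. We claim that $\mathbb P(W(t)>x)\le e^{-x/\gamma}$ for all real $x$. This is clear if $t=0$ or $x<0$. Otherwise, independence and induction give
$$\mathbb P(W(t)>x)=\mathbb P\big(W(t-1)>x-X(t)\big)\le\mathbb E\big[e^{-(x-X(t))/\gamma}\big]\le e^{-x/\gamma}.$$
A union bound then gives $\mathbb P(W^{\max}(T)>x)\le\min\{1,Te^{-x/\gamma}\}$ for $x\ge0$. Integrating the two tail bounds proves the lemma. □

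**Proof of Theorem 1.** Since $\sum_k(1-\rho_k(t))=J-\lambda$, some server $k$ has
$$\alpha_k(t)\le\frac{J}{V(J-\lambda)}\le r_*.$$
If $\rho_j(t)>0$, then $p_{ij}(t)>0$ for some $i$. All indices lie in $[r_*,1]$, so (6) gives $\alpha_j(t)\le1-r_*+\alpha_k(t)\le1$. This says that $\rho_j(t)\le1-1/V$. The same bound holds when $\rho_j(t)=0$, because $V>1$.

On an enlarged probability space, draw $N(t)$ so that, given the past, it is Poisson with mean $1-1/V-\rho_j(t)$ and independent of the system's other randomness. Given the past, $\Gamma_j(t)+N(t)$ is always Poisson with mean $1-1/V$. The variables $X(t)=\Gamma_j(t)+N(t)-1$ are therefore i.i.d., and $Q_j(t)\le[Q_j(t-1)+X(t)]^+$. With $\theta=1/V$,
$$\log\mathbb E[e^{\theta X(t)}]=(1-\theta)(e^\theta-1)-\theta=(1-\theta)e^\theta-1\le0.$$
Lemma EC.1 with $\gamma=V$ gives both parts. □

## EC.2. Proofs Related to Algorithm 2

**Proof of Theorem 3.** For parts (i) and (ii), put $c=1/\epsilon+M$. We first show by induction on $t$ that $Q_j(t)-Q_k(t)\le c$ for all $j,k$. This holds at $t=0$, and (1) gives
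$$Q_j(t)-Q_k(t)\le[Q_j(t-1)-Q_k(t-1)+\Gamma_j(t)]^+.$$
If $\Gamma_j(t)=0$, the induction hypothesis applies. If $\Gamma_j(t)>0$, then (6) gives $Q_j(t-1)-Q_k(t-1)\le1/\epsilon$, and $\Gamma_j(t)\le M$. In both cases the right-hand side is at most $c$.

Let $Z(t)=[Q_\Sigma(t)-Jc]^+$ and $X(t)=A(t)-J$. If $Z(t)>0$, some queue exceeds $c$, so every queue is positive. Summing (1) then gives $Q_\Sigma(t)=Q_\Sigma(t-1)+X(t)$. In all cases, therefore,
$$Z(t)\le[Z(t-1)+X(t)]^+\qquad\text{and}\qquad Q_\Sigma(t)\le Jc+Z(t).$$
If $M\le J$, then $Z\equiv0$. Parts (i) and (ii) follow, because $M\ge\max\{1,\lambda\}$ makes their last terms nonnegative.

Now let $M>J$, and write $X=X(1)$ and $A=A(1)$. Set
$$\delta=J-\lambda,\qquad\eta=\mathbb E[X^-]\ge\delta,\qquad\gamma=\frac{(M-1)\eta}{\delta},\qquad\theta=\frac1\gamma.$$
For integers $k$ with $-J\le k\le M-J-1$, the increment $e^{\theta(k+1)}-e^{\theta k}$ lies between $d=e^{-\theta J}(e^\theta-1)$ and $de^{\theta(M-1)}=de^{\delta/\eta}$. Adding the increments between $0$ and $X$ gives
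$$e^{\theta X}-1\le d\big(e^{\delta/\eta}X^+-X^-\big).$$
Since $\mathbb E[X^+]=\eta-\delta\le\eta e^{-\delta/\eta}$, we obtain $\mathbb E[e^{\theta X}]\le1$. Lemma EC.1 now gives
$$\mathbb E[Q_\Sigma(t)]\le Jc+\gamma,\qquad\mathbb E[Q_\Sigma^{\max}(T)]\le Jc+\gamma(\log T+1).$$

It remains to bound $\gamma$. Because $X^-=(J-A)^+\le J(1-A/M)$,
$$2\delta\gamma=2(M-1)\eta\le2J(M-\lambda)\le M^2-2\lambda J+J^2,$$
which proves (i). Because $X^-\le J-\mathbf 1\{A>0\}$, we also have $\eta\le Jq$, which proves (ii).

For part (iii), note that (EC.4) uses only (1), so it also holds for Algorithm 2. Moreover,
$$\sum_j\mathbb E[(\Gamma_j(t)-1)^2]\le\mathbb E[A(t)^2]-2\lambda+J\le B_1.$$
Take expectations in (EC.4) and sum over $j$ and $t$. The squared queue lengths telescope, leaving
$$2\sum_{t=1}^T\sum_j\mathbb E\big[Q_j(t-1)\big(1-\rho_j(t)\big)\big]\le B_1T-\sum_j\mathbb E[Q_j(T)^2]\le B_1T.$$
By Lemma 1, the first term of (7) is therefore at most $\epsilon B_1T/2$. Since $Q_{ij}^{\max}(T)\le Q_\Sigma^{\max}(T)$, Proposition 1 gives (iii). □
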